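# Borrow or Merge: A Short Proof for r-Cellular Clustering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A table of personal records can be anonymized by dividing it into clusters of at least $r$ records and releasing a summary of each cluster. In the $r$-Cellular Clustering problem, a cluster costs its size times its radius, plus a setup cost for its center. Aggarwal et al. (PODS 2006) gave a 36-approximation for this problem. They run a primal-dual algorithm, let the resulting clusters overlap, arrange them in a forest, and regroup each tree. We replace everything after the primal-dual stage by one rule, adapted from Meyerson and Williams: a cluster that is too small borrows a point from a neighbor that can spare one, and otherwise absorbs that neighbor. The proof is short and self-contained, and it lowers the factor to 15. It holds for every $r$, every metric and all nonnegative setup costs, with the permitted centers listed in the input (for example, the records themselves).

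**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]; H.3.3 [Information Search and Retrieval]: Clustering

**General Terms:** Algorithms, Theory

**Keywords:** Anonymity, Cellular Clustering, Minimum Cluster Size, Approximation Algorithms

## 1. INTRODUCTION

Deleting the names from a table does not protect the people in it, because the remaining attributes can often single them out. Sweeney's $k$-anonymity model [9] therefore asks that each released record be hidden in a crowd of records that look the same. Aggarwal et al. [1] proposed to form these crowds by clustering. The records are treated as points of a metric space, each cluster must have at least $r$ members, and its center is released in place of their identifying attributes. The radius of a cluster bounds the error in each of its records. Adding this bound over all records gives the objective of $r$-Cellular Clustering.

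A small example shows what the size constraint demands. Let $r=3$, take centers among the records, and suppose that one person is 40 years old and a hundred people are 30. A single cluster costs $101\times 10$. It is far better for the lone record to *borrow* two of the others, at a total cost of $3\times 10$. If only three people are 30, they have nobody to spare, and the two groups must *merge*. This costs only $4\times 10$, because both groups are small. We show that these two moves are all that the size constraint requires.

The main approximation theorem of [1] (Theorem 3.6; we quote the conference version throughout) gives a polynomial-time 36-approximation for $r$-Cellular Clustering, with no violation of the size constraint. We prove it with 15 in place of 36. As in that theorem, centers come from a finite list and may carry setup costs. We do not revisit the results of [1] on the maximum radius or on outliers.

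**Comparison with the earlier proof.** The proof in [1] begins with a primal-dual algorithm whose output may contain small clusters. It fills these by letting points belong to several clusters, and must then remove the overlaps. To do so, it sorts the clusters a second time, divides them into open and leftover clusters, and links them into two-level trees. Each tree is cut into pieces by a greedy rule with several cases, and the sizes and radii of the pieces are bounded separately.

We keep the primal-dual stage, change its budgets, and prove what we need about it directly, without a linear program. The rest becomes a single loop (Section 2.3), which handles clusters in any order and never lets them overlap. Its analysis rests on two facts: a cluster that receives points has fewer than $2r$ of them, and two sets that meet have a union whose diameter is at most the sum of their diameters.

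Section 2 defines the problem, credits the ideas used, and gives the whole proof. Section 3 concludes.

## 2. r-CELLULAR CLUSTERING

The input consists of a set $V$ of $n$ points, an integer $r$ with $1\le r\le n$, a finite nonempty set $F$ of permitted centers with setup costs $f_v\ge 0$, and a metric $\delta$ on $V\cup F$. Distinct points may be at distance zero. The setting of [1] is $F=V$.

**Definition 2.1.** *A* feasible clustering *is a partition of $V$ into clusters of at least $r$ points each, together with a center in $F$ for each cluster. A cluster $C$ with center $v$ has* setup cost *$f_v$ and* service cost *$|C|\cdot\max_{p\in C}\delta(v,p)$. The $r$-Cellular Clustering problem asks for a feasible clustering that minimizes the sum of all these costs.*

As in [1], a center need not belong to its cluster, and several clusters may use the same center. Each of them pays the setup cost. We write $B(v,d)=\{p\in V:\delta(v,p)\le d\}$ and $z^+=\max(z,0)$.

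**Comparison with prior clustering work.** Sections 2.1 and 2.2 are the method of Jain and Vazirani [6], as adapted to the cellular objective in [1]. Selecting balls by decreasing radius and tripling them is also the approach of Charikar and Panigrahy [4] to the sum of radii, which Ahmadian and Swamy [2] extended to lower bounds on cluster sizes. A surcharge proportional to $r$ times the radius appears in [1], and has precedents in facility location [5, 7].

The rule in Section 2.3 comes from Meyerson and Williams [8]. They turn a cover by sets of $k$ to $2k-1$ records into a partition: a shared record is deleted from a set that can spare it, and otherwise the two sets are united. They observe that the sum of diameters does not grow, and use this with greedy set cover to obtain an $O(k\log k)$-approximation for $k$-anonymity. Our contribution is to apply this idea to the output of the primal-dual stage, where groups may be too small or arbitrarily large and have setup costs. The extra cost turns out to be a fixed multiple of $r$ times the sum of the radii, which the primal-dual stage can pay in advance.

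The algorithm has three steps. It gives each point a price, forms groups that the prices pay for, and then fills the small groups.

### 2.1 Raising the Prices

A *candidate* is a pair $b=(v_b,d_b)$, where $v_b\in F$, the radius $d_b$ is the distance from $v_b$ to some point of $V$, and the ball $B_b=B(v_b,d_b)$ contains at least $r$ points. There are at most $n|F|$ candidates. Given prices $\alpha_p$ on the points, the *load* and the *budget* of $b$ are

$$
L_b=\sum_{p\in B_b}(\alpha_p-d_b)^+
\qquad\text{and}\qquad
h_b=\frac{f_{v_b}}{3}+4r\,d_b .
$$

**Step 1.** Start with all prices at zero and all points active. Raise the prices of the active points at the same rate. Whenever a candidate $b$ has $L_b=h_b$ and $B_b$ contains active points, freeze those points and call $b$ their *witness*. Handle simultaneous events one at a time, in any order.

Every point is eventually frozen. Indeed, some candidate contains all of $V$, and its load would grow without bound if a point stayed active. There are at most $n$ freezing events, and the time of the next one is found by solving one linear equation per candidate. So Step 1 takes polynomial time.

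From now on, $\alpha$ denotes the final prices, and $\alpha(S)=\sum_{p\in S}\alpha_p$. Once a load reaches its budget, no price in that ball changes again. Hence

$$
L_b\le h_b\ \text{ for every candidate } b,\ \text{ with equality for witnesses.} \tag{1}
$$

Moreover, if $b$ is the witness of $p$, then

$$
\alpha_p\ge\alpha_q\ \text{ for all } q\in B_b,\qquad\text{and}\qquad \alpha_p\ge d_b. \tag{2}
$$

The first inequality holds because no point of $B_b$ is frozen later than $p$. The second is trivial if $d_b=0$. If $d_b>0$, then $L_b=h_b>0$, so some $q\in B_b$ has $\alpha_q>d_b$, and the first inequality applies.

The prices give a lower bound on the optimum.

**Lemma 2.1.** *If some feasible clustering has total setup cost $f^*$ and total service cost $s^*$, then $3\alpha(V)\le f^*+15s^*$.*

PROOF. Let $C$ be one of its clusters, with center $v$ and radius $d$. Since $|C|\ge r$, the pair $b=(v,d)$ is a candidate. By (1),

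$$
\alpha(C)\le |C|\,d+L_b\le |C|\,d+\frac{f_v}{3}+4rd\le \frac{f_v}{3}+5|C|\,d .
$$

Multiply by 3 and sum over the clusters. □

### 2.2 Forming the Groups

The *core* of a witness $b$ is $K_b=\{p\in B_b:\alpha_p\ge d_b\}$. By (2), every point lies in the core of its own witness.

**Step 2.** Scan the witnesses in nonincreasing order of radius. Keep a witness if its core is disjoint from the cores of those already kept. For each kept $c$, start a group $G_c$ with the points of $K_c$.

Now let $p$ be a point in no kept core. Its witness $b$ was not kept, so $K_b$ meets $K_c$ for some kept $c$ with $d_c\ge d_b$. Add $p$ to $G_c$ for one such $c$. The groups now partition $V$.

**Lemma 2.2.** *For each kept $c$, put $R_c=3d_c$. Then $B(v_c,R_c)$ contains $G_c$ and has at least $r$ points, and*

$$
f_{v_c}+(|G_c|+4r)R_c\le 3\alpha(G_c).
$$

PROOF. The ball has at least $r$ points because $c$ is a candidate. We claim that every $p\in G_c$ satisfies $\delta(p,v_c)\le 3d_c$ and $\alpha_p\ge d_c$. This is clear for $p\in K_c$. Otherwise, let $b$ be the witness of $p$ and take $q\in K_b\cap K_c$. Then

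$$
\delta(p,v_c)\le\delta(p,v_b)+\delta(v_b,q)+\delta(q,v_c)\le 2d_b+d_c\le 3d_c,
$$

and (2) gives $\alpha_p\ge\alpha_q\ge d_c$. This proves the claim.

Since $G_c\supseteq K_c$ and $\alpha_p-d_c\ge 0$ on $G_c$, we get from (1) that

$$
\alpha(G_c)-|G_c|\,d_c\ \ge\ \sum_{p\in K_c}(\alpha_p-d_c)\ =\ L_c\ =\ \frac{f_{v_c}}{3}+4r\,d_c .
$$

Multiply by 3 and rearrange. □

### 2.3 Filling the Small Groups

Some groups may have fewer than $r$ points. The last step repairs this, and it makes no use of the prices. Suppose we are given any partition $G_1,\dots,G_m$ of $V$, with centers $v_j\in F$ and radii $R_j$, such that

$$
B_j:=B(v_j,R_j)\ \text{ contains } G_j \text{ and has at least } r \text{ points.} \tag{3}
$$

**Step 3.** Open a cluster $C_j=G_j$ with center $v_j$ for each $j$. Go through the clusters in any order, skipping those that have been closed. While the current cluster $C_j$ has fewer than $r$ points, pick any $x\in B_j\setminus C_j$, and let $C_k$ be the cluster that contains $x$.

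- **Borrow.** If $|C_k|>r$, move $x$ from $C_k$ to $C_j$.
- **Merge.** If $|C_k|\le r$, move all of $C_k$ to $C_j$ and close $C_k$.

Output the open clusters.

**Lemma 2.3.** *Under assumption (3), Step 3 makes at most $rm$ moves and outputs a feasible clustering of cost at most*

$$
\sum_{j=1}^m\bigl(f_{v_j}+(|G_j|+4r)R_j\bigr).
$$

PROOF. The point $x$ exists because $|B_j|\ge r>|C_j|$. Each move enlarges $C_j$, so its turn ends after at most $r$ moves. The open clusters always partition $V$, and a cluster that lends a point keeps at least $r$ points. Hence the output is feasible. No cluster changes its center, so the total setup cost is at most $\sum_j f_{v_j}$.

To bound the service cost, give each open cluster a *region* $W_j$, initially $B_j\cup\{v_j\}$. When $C_j$ absorbs $C_k$, replace $W_j$ by $W_j\cup W_k$. A region always contains its cluster, its ball and its center. At a merge, $x$ lies in both $B_j\subseteq W_j$ and $C_k\subseteq W_k$, so the triangle inequality gives

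$$
\operatorname{diam}(W_j\cup W_k)\le \operatorname{diam}W_j+\operatorname{diam}W_k .
$$

Borrowing changes no region. The sum of the diameters therefore never increases, and at the end

$$
\sum_{j\text{ open}}\operatorname{diam}W_j\le\sum_{j=1}^m 2R_j . \tag{4}
$$

Consider an output cluster $C_j$. If it never received a point, then $C_j\subseteq G_j$, and its service cost is at most $|G_j|R_j$. Otherwise, it had at most $(r-1)+r$ points just after it last received any, and it has not grown since. Its service cost is then at most $2r\operatorname{diam}W_j$. By (4), the total service cost is at most $\sum_j|G_j|R_j+4r\sum_jR_j$. □

By Lemma 2.2, the groups of Step 2 satisfy (3), and the bound of Lemma 2.3 for them is at most $3\alpha(V)$. Lemma 2.1 now gives the theorem.

**Theorem 2.4.** *On every instance of $r$-Cellular Clustering (Definition 2.1), Steps 1–3 run in polynomial time and return a feasible clustering of cost at most $f^*+15s^*$, where $f^*$ and $s^*$ are the total setup and service costs of an optimal solution. In particular, the algorithm is a 15-approximation.*

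When there are no setup costs, other conventions about centers also give a factor below 36. Moving the center of a cluster to one of its members at most doubles its radius. If centers may lie anywhere in a larger metric space, we apply this observation to the optimal solution and run the algorithm with $F=V$. If every center must belong to its own cluster, we take $F=V$ and apply it to the output. In either case the factor is at most 30.

## 3. CONCLUSIONS

The minimum cluster size in $r$-Cellular Clustering can be enforced by borrowing and merging, in any order, for a surcharge of $4r$ times the radius of each group. Putting this surcharge into the primal-dual budgets yields the constant-factor theorem of [1] with no overlapping clusters, no forest and no regrouping. The factor 15 is the product of 3, for tripling the radii, and $1+4$, for the service cost and the surcharge. We do not know the best factor achievable in polynomial time.
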